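\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{bm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[T1]{fontenc}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
Limits of Multiview Social Learning for Localization on a Fine Grid
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Multiview social learning pools beliefs formed from several types of signal, so that one view can correct another that misleads. We determine how far this correction can go in the task on which it was demonstrated: $n$ agents in a square observe the distance and azimuth of a target and must learn the nearest point of a $k\times k$ grid. We assume a uniformly distributed target, Gaussian signal structures with state-independent variances, and $k\ge Cn^2$. The smallest error probability, over all view weights, networks, variances and positions in the square, is then of order $1/n$. The azimuth view alone attains this order, whereas the error of the distance view alone is bounded away from zero. For independent uniform positions, the optimum is $n^{-1/2}$ up to logarithmic factors, with high probability. If, in addition, the agents use the same variances and the network is doubly stochastic, the expected optimum is of order $\log\log n/\log n$. We also obtain the optimal order of the mean anisotropy of the Fisher information of range and bearing sensors in a square.
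\end{abstract}

\section{Introduction}

Non-Bayesian social learning allows a network of agents to choose among finitely many hypotheses by exchanging beliefs instead of data. Each agent alternates between a local Bayesian update and a combination of its neighbors' beliefs. Cooperative localization is a standard application, in which the hypotheses are candidate positions of a target.

Combination rules that have been studied include linear averaging \cite{jadbabaie}, geometric averaging \cite{lalitha,nedic} and the minimum rule \cite{mitra}, and precise error asymptotics are known for correctly specified binary Gaussian models \cite{scala}. When no hypothesis describes the data exactly, geometric averaging selects the minimizer of a weighted sum of Kullback-Leibler divergences \cite{nedic}. This need not be the state that the group is looking for. Sui, Cao, Vlaski, Guan and Leng \cite{sui} introduced a multiview algorithm and showed that a weighted combination of views can succeed even when each view fails. In their localization experiment, two agents seek the grid point closest to an off-grid target. Out of 1000 trials, distance alone succeeds in 550, azimuth alone in 582, and the combination in 853.

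The criterion of \cite{sui} decides whether a given target is learned. It does not say how small the set of mislearned targets can be made by tuning the view weights, redesigning the network, or adding and moving agents. Work on sensor placement does not answer this either. Optimal range and bearing geometries are known for one nominal target, where they make the Fisher information as isotropic as possible \cite{bishop,zhao}. For time-of-arrival sensors, radially symmetric random sources have been treated, with the sensors placed as far away as possible \cite{isaacs}. Our question requires near-isotropy at most points of a region that contains the sensors.

In this work, we answer it for $n$ agents in the unit square, a uniform target, Gaussian signal structures of the type used in \cite{sui}, and a $k\times k$ grid with $k\ge Cn^2$. The best error probabilities have the following orders.
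\begin{center}
\begin{tabular}{lll}
\hline
Positions & Design freedom & Best error\\
\hline
chosen & any, but distance only & $1$\\
random & view weights & $\log\log n/\log n$\\
random & any & $n^{-1/2+o(1)}$\\
chosen & any & $1/n$\\
\hline
\end{tabular}
\end{center}
Here random means independent and uniform. The second row is an expectation, for common variances and a doubly stochastic network, and the third holds with high probability. Azimuth alone attains the last row, so in an optimized design the second view gains at most a constant factor. To our knowledge, no lower bound for this error was known.

The main inequality is a relative of Newman's lower bound \cite{newman} in Chui's problem on the mean electrostatic field of charges on a circle. See \cite{doubtsov} for a weighted version and \cite{bezrukov} for a recent proof of Chui's conjecture. In the plane, those results concern norms of sums of simple poles on a circle. We need a ratio involving double poles anywhere in a square, together with distance terms that can cancel them. We handle both by integrating along closed billiard orbits. The matching construction uses the classical idea of discretizing an equilibrium charge distribution \cite{korevaar}.

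Section II describes the task and the learning strategy. Section III gives the assumptions and proves the bounds. Section IV examines two of the restrictions through examples, and Section V concludes.

\section{Preliminaries and the model}

\subsection{Problem formulation}

We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $|E|$ for the area or length of a set $E$. Divide $Q=[0,1]^2$ into $k^2$ square cells of side $h=1/k$, where $k\ge2$, and let $\Theta$ be the set of their centers. The target $x$ is uniform in $Q$, and the \textit{true state} $\theta^*$ is the point of $\Theta$ nearest to $x$. The experiment in \cite{sui} fixes the target and varies the agents. We average over the target so that a design cannot be fitted to the answer.

Agent $i=1,\cdots,n$ is located at $z_i$. Let
\[
d_i(x)=|x-z_i|,\qquad \alpha_i(x)=\operatorname{Arg}(x-z_i)\in(-\pi,\pi],
\]
with $\operatorname{Arg}0=0$. Both functions are smooth away from the \textit{cut} of agent $i$, the closed horizontal ray running left from $z_i$. At time $t$, the agent receives Gaussian signals $s^1_{i,t}$ and $s^2_{i,t}$ with means $d_i(x)$ and $\alpha_i(x)$, i.i.d. over time given $x$. Its signal structures are
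\[
\ell_i^1(\cdot|\theta)=\mathcal N(d_i(\theta),v_{i,1}),\quad
\ell_i^2(\cdot|\theta)=\mathcal N(\alpha_i(\theta),v_{i,2}).
\]
The variances $v_{i,l}>0$ are design parameters and may differ from the true noise variances, as they do in \cite{sui}.

\subsection{Social learning strategy with two views}

Let $A=(A_{ij})$ be a row-stochastic weight matrix, and let $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1+\gamma_2=1$. Agent $i$ keeps a belief $\mu^l_{i,t}$ on $\Theta$ for each view $l$. With $l'=3-l$, the algorithm of \cite{sui} has two steps.

1) Information aggregation:
\[
\tilde\mu^l_{i,t+1}(\theta)\propto \mu^{l'}_{i,t}(\theta)^{\gamma_{l'}}\prod_{j=1}^n\mu^l_{j,t}(\theta)^{\gamma_lA_{ij}}.
\]

2) Bayesian update:
\[
\mu^l_{i,t+1}(\theta)\propto\tilde\mu^l_{i,t+1}(\theta)\,\ell^l_i(s^l_{i,t+1}|\theta).
\]
The choices $\gamma_1=1$ and $\gamma_2=1$ give geometric averaging with a single view.

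The \textit{error probability} $P_k$ is the probability, over the target and the signals, that $\mu^l_{i,t}(\theta^*)$ fails to converge to $1$ for some $i,l$. The positions and all design parameters are fixed before the target is drawn.

\section{Assumptions and results}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{assumption}[Network and initial beliefs]
The matrix $A$ is irreducible and has a positive diagonal entry. All initial beliefs are positive.
\end{assumption}

Let $(\pi_1,\cdots,\pi_n)$ be the stationary distribution of $A$. Define the effective weights
\[
a_i=\frac{\gamma_1\pi_i}{2v_{i,1}},\qquad b_i=\frac{\gamma_2\pi_i}{2v_{i,2}},
\]
and put $a=\sum_ia_i$, $b=\sum_ib_i$ and $\beta=\sum_i\sqrt{b_i}$. The experiment in \cite{sui} has $a/b=10$. Let $F=F_1+F_2$, where
\begin{align*}
F_1(x,y)&=\textstyle\sum_i a_i\,(d_i(x)-d_i(y))^2,\\
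F_2(x,y)&=\textstyle\sum_i b_i\,(\alpha_i(x)-\alpha_i(y))^2 .
\end{align*}
We recall the limit established in the proof of \cite[Theorem 2]{sui}, written for Gaussian signal structures. For a single view, see \cite{lalitha,nedic}.

\begin{lemma}\label{limit}
Under Assumption 1, for every target $x$ and all $i,l,\theta$, almost surely
\[
\lim_{t\to\infty}\frac1t\log\frac{\mu^l_{i,t}(\theta)}{\mu^l_{i,t}(\theta^*)}=F(x,\theta^*)-F(x,\theta).
\]
\end{lemma}

Thus learning succeeds if $\theta^*$ is the unique minimizer of $F(x,\cdot)$ on $\Theta$, and fails if it is not a minimizer. Near the diagonal, $F$ is described by the matrix
\[
G=\sum_i\left(a_i\nabla d_i\nabla d_i^\top+b_i\nabla\alpha_i\nabla\alpha_i^\top\right),
\]
extended continuously across the cuts, away from the agents. Introduce the functions of $x$
\[
B=\sum_i\frac{b_i}{d_i^2},\quad H=\sum_i\frac{b_i}{(x-z_i)^2},\quad R=\sum_ia_i\sin2\alpha_i .
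\]
We have $\nabla d_i=(\cos\alpha_i,\sin\alpha_i)^\top$ and $d_i\nabla\alpha_i=(-\sin\alpha_i,\cos\alpha_i)^\top$. Hence
\[
T:=\operatorname{tr}G=a+B,\qquad S:=2G_{12}=R+\im H,
\]
with $|S|\le T$, and the azimuth part of $G$ has eigenvalues $(B\pm|H|)/2$. Define
\[
J=\int_Q\frac{|S|}{T}\dd x,\qquad J^+=\int_Q\min\Big\{1,\frac{a+|H|}{B}\Big\}\dd x,
\]
the latter for $b>0$. Multiplying all effective weights by the same factor changes neither quantity, so we normalize them as convenient.

The next lemma reduces the problem to these integrals. Local quadratic approximations of this kind are standard in high-resolution quantization \cite{li}. Here we need a remainder that is uniform over all designs.

\begin{lemma}\label{local}
Under Assumption 1, for any positions in the plane, $P_k\ge cJ-Cn/k$. If $b>0$, then also $P_k\le CJ^++Cn/k$.
\end{lemma}
\begin{proof}
Call a cell regular if its center $\theta$ is more than $10h$ from every cut. The other cells have total area at most $Cnh$. For a regular cell put $\delta=h/\min_i d_i(\theta)$. Summing over regular cells gives
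\begin{equation}\label{delta}
\sum h^2\delta\le Ch\sum_i\int_Q\frac{\dd x}{d_i(x)}\le Cnh .
\end{equation}
The Hessians of $d_i$ and $\alpha_i$ have norms $1/d_i$ and $1/d_i^2$. On the disc $\mathcal D$ of radius $5h$ about $\theta$, each gradient therefore differs from its value at $\theta$ by a relative error $O(\delta)$. For $x,y\in\mathcal D$, it follows that
\begin{equation}\label{quad}
|F(x,y)-(x-y)^\top G(\theta)(x-y)|\le C\delta T(\theta)|x-y|^2 .
\end{equation}
The same holds for $F_2$ with the azimuth part of $G$, and with $B$ in place of $T$. Also, the integrands of $J$ and $J^+$ vary by $O(\delta)$ on the cell. By \eqref{delta}, it suffices to compare the mislearned fraction of the cell with these integrands at $\theta$, up to $O(\delta)$. Below, $G,S,T,B,H$ are evaluated at $\theta$.

\textit{Lower bound.} Let $e=(1,0)$. One of $\theta\pm he$ is a state, and the two cases are symmetric. Write $x=\theta+h\xi$. By \eqref{quad},
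\[
\frac{F(x,\theta)-F(x,\theta+he)}{h^2}\ge G_{11}(2\xi_1-1)+S\xi_2-C\delta T .
\]
Let $s=|S|/T$. On the rectangle
\[
\tfrac12-\tfrac{s}{16}<\xi_1<\tfrac12,\qquad \tfrac14<\xi_2\operatorname{sgn}S<\tfrac12,
\]
the right side is at least $T(s/8-C\delta)$. The rectangle has area $s/64$, and it is mislearned whenever $s>8C\delta$. The mislearned fraction is thus always at least $s/64-C\delta$.

\textit{Upper bound.} Put $\varepsilon=(a+|H|)/B+C\delta$. Each $d_i$ is $1$-Lipschitz, so for $x$ in the cell,
\[
F(x,\theta)\le\tfrac B2(1+2\varepsilon)|x-\theta|^2 .
\]
Let $y\ne\theta$ be any state. Let $y'\in\mathcal D$ be the point of the segment $[x,y]$ at distance $r=\min\{|x-y|,2h\}$ from $x$. Then
\[
|\alpha_i(x)-\alpha_i(y)|\ge|\alpha_i(x)-\alpha_i(y')| .
\]
Indeed, the right side is the angle subtended at $z_i$ by $[x,y']$. It vanishes if $z_i\in[x,y]$, and otherwise the left side is at least the angle subtended by $[x,y]$. Consequently
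\[
F(x,y)\ge F_2(x,y')\ge\tfrac B2(1-2\varepsilon)r^2 .
\]
Suppose that $x$ is at distance $\eta h$ from the boundary of its cell. Its distance from the bisector of $\theta$ and $y$ is at least $\eta h$, so $|x-y|^2-|x-\theta|^2\ge2\eta h^2$. Since $\eta\le1/2$ and $|x-\theta|^2\le h^2/2$, the same inequality holds with $r$ in place of $|x-y|$. Therefore
\[
F(x,y)-F(x,\theta)\ge\tfrac B2h^2(2\eta-9\varepsilon).
\]
Learning succeeds when $\eta>9\varepsilon/2$, so the mislearned fraction is at most $\min\{1,18\varepsilon\}$.
\end{proof}

For the lower bounds, the agents must lie in the search region, as they do in \cite{sui}.

\begin{assumption}[Positions]
Every $z_i$ belongs to $Q$.
\end{assumption}

We will use two estimates on the size of the azimuth terms.

\begin{lemma}\label{weak}
a) For $s>0$, $|\{x:|H(x)|>s\}|\le Cb/s$.

b) For real $u_1,\cdots,u_n$ and $\varepsilon>0$, we have
\[
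\textstyle\sum_i b_i(u-u_i)^{-2}\le16\beta^2/\varepsilon^2
\]
for all real $u$ outside a set of length at most $\varepsilon$.
\end{lemma}
\begin{proof}
By the Calder\'on-Zygmund theorem \cite[Ch.~II]{stein}, the principal value convolution of $f\in L^1(\mathbb C)$ with $z^{-2}$ exceeds $s$ in modulus on an area at most $C\|f\|_1/s$. Obtain $f$ by spreading each mass $b_i$ uniformly on a small disc about $z_i$. By the mean value property, the convolution equals $H$ outside the discs. Shrinking them proves a).

For b), omit the terms with $b_i=0$. Remove the intervals $|u-u_i|<\varepsilon\sqrt{b_i}/(4\beta)$, whose lengths sum to $\varepsilon/2$. The integral of the sum over the remaining set is at most $8\beta^2/\varepsilon$, and Markov's inequality applies.
\end{proof}

The corners of the square prevent the distance terms from cancelling one another.

\begin{lemma}\label{corner}
There is an absolute constant $c_0\in(0,1/2)$ such that, under Assumption 2, if $a+b=1$ and $b\le c_0$, then $|\{x\in Q:|S(x)|\ge c_0\}|\ge c_0$.
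\end{lemma}
\begin{proof}
Let $\sigma(y)=2y_1y_2/|y|^2$, so that $R(x)=\sum_ia_i\sigma(x-z_i)$. Put $g(y)=\int_Q\sigma(x-y)\dd x$. This function is continuous, $g>-1$ everywhere, and $g(y)-\sigma(y)\to0$ as $|y|\to\infty$. Since $\sigma\ge0$ on the closed first quadrant, we have $g\ge-1+\kappa$ there for some $\kappa\in(0,1/2)$.

Consider the four squares of side $\eta$ in the corners of $Q$. Let $\psi=\eta^{-2}$ on those at $(0,0)$ and $(1,1)$, let $\psi=-\eta^{-2}$ on the other two, and let $\psi=0$ elsewhere. For $y\in Q$, reflection and scaling give
\[
I(y):=\int_Q\psi(x)\sigma(x-y)\dd x=\sum_{y'}g(y'/\eta).
\]
Here $y'$ runs over the four choices of $y_1$ or $1-y_1$ as first coordinate and $y_2$ or $1-y_2$ as second. By symmetry, assume $y\in[0,\frac12]^2$. Three of the points $y'$ have norm at least $1/2$. Hence, uniformly in $y$ as $\eta\to0$,
\[
I(y)\ge g(y/\eta)+\sigma(1-y_1,1-y_2)-o(1).
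\]
If $|y|\ge\sqrt\eta$, this is at least $4/5-o(1)$. Otherwise it is at least $(-1+\kappa)+1-o(1)$. Fix $\eta$ such that $I\ge\kappa/2$ on $Q$.

It follows that $\int_Q|R|\ge c_1a$ with $c_1=\kappa\eta^2/2$. As $|R|\le a$ and $a\ge1/2$, we have $|R|\ge c_1/4$ on an area at least $c_1/2$. By Lemma~\ref{weak}a), for small enough $b$ we have $|H|\le c_1/8$ outside an area $c_1/4$. Since $S=R+\im H$, the claim follows.
\end{proof}

We can now prove the main lower bound. Define the \textit{effective number of agents}
\[
N=\frac{a+\beta^2}{a+b}.
\]
The Cauchy-Schwarz inequality gives $1\le N\le n$, and $N=1$ when only distance is used.

\begin{theorem}\label{lower}
Under Assumptions 1 and 2, every choice of positions, network, view weights and variances satisfies $J\ge c/N$. Consequently,
\[
P_k\ge\frac cN-\frac{Cn}{k}\ge\frac cn-\frac{Cn}k .
\]
\end{theorem}
\begin{proof}
Normalize $a+b=1$. Suppose first that $b\le c_0$. Apply Lemma~\ref{weak}b) to the vertical coordinates of the agents, with $\varepsilon=c_0/2$. It gives $T\le CN$ on $Q$ outside an area $c_0/2$. Lemma~\ref{corner} then yields $J\ge c/N$.

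Now let $b>c_0$. For $0<u<1$, let $\Gamma_u$ be the closed billiard orbit with successive vertices
\[
(u,0),\quad(1,1-u),\quad(1-u,1),\quad(0,u).
\]
It has length $2\sqrt2$. Its sides are the chords of $Q$ on the lines
\begin{equation}\label{lines}
x_1-x_2=\pm u,\qquad x_1+x_2=1\pm(1-u).
\end{equation}
Let $\chi=\pm1$ be the slope of a side. As $u$ varies, the sides of each slope sweep out $Q$ once, up to a null set. Thus, for bounded $f$,
\begin{equation}\label{coarea}
\begin{aligned}
\int_0^1\!\!\int_{\Gamma_u}f\dd s\dd u&=2\sqrt2\int_Qf\dd x,\\
\int_0^1\!\!\int_{\Gamma_u}\chi f\dd s\dd u&=0 .
\end{aligned}
\end{equation}
The second identity applies to $R$. We show that the singular function $\im H$ instead has a positive signed integral on every orbit that avoids the agents.

Let $U=\sum_ib_i\log d_i$. Away from the agents, $U$ is harmonic and $\partial_1\partial_2U=\im H$. If $\tau$ is the unit tangent of $\Gamma_u$, then
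\[
\partial_\tau^2U=\tfrac12\Delta U+\chi\,\partial_1\partial_2U=\chi\im H .
\]
At a vertex $w$, the incoming tangent minus the outgoing tangent equals $\sqrt2\,\nu_w$, where $\nu_w$ is the outer normal of $Q$. Integrating along the four sides gives
\[
\int_{\Gamma_u}\chi\im H\dd s=\sqrt2\sum_ib_i\sum_w\frac{\nu_w\cdot(w-z_i)}{|w-z_i|^2}.
\]
For each $i$, the four numerators are the distances from $z_i$ to the sides of $Q$. They are nonnegative and sum to $2$. The denominators are at most $2$, so
\begin{equation}\label{flux}
\int_{\Gamma_u}\chi\im H\dd s\ge\sqrt2\,b .
\end{equation}

For each of the four families in \eqref{lines}, the distance from $z_i$ to the line has the form $|u-u_i|/\sqrt2$. Apply Lemma~\ref{weak}b) to each family with $\varepsilon=c_0/16$. We obtain a set $E\subset(0,1)$ with $|E|\ge1-4\varepsilon$ such that, for $u\in E$, the orbit avoids the agents and
\[
T\le a+32\beta^2/\varepsilon^2\le CN\quad\text{on }\Gamma_u .
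\]
By \eqref{coarea}, the integral of $\chi R$ over these orbits is minus its integral over the remaining ones. Its modulus is therefore at most $8\sqrt2\,\varepsilon a$. Together with \eqref{flux}, this gives
\begin{align*}
\int_E\int_{\Gamma_u}\chi S\dd s\dd u&\ge\sqrt2\,b(1-4\varepsilon)-8\sqrt2\,\varepsilon a\\
&\ge\sqrt2\,(b-8\varepsilon)\ge c_0/\sqrt2 .
\end{align*}
On these orbits $\chi S\le CN|S|/T$. By the first identity in \eqref{coarea}, the left side is at most $CNJ$. Hence $J\ge c/N$, and Lemma~\ref{local} completes the proof.
\end{proof}

For the matching construction, the agents need not use different variances.

\begin{assumption}[Common azimuth variance]
The variance $v_{i,2}$ does not depend on $i$, so that $b_i=b\pi_i$.
\end{assumption}

\begin{theorem}\label{upper}
Under Assumptions 1 and 3, for every weight matrix $A$ there are positions in $Q$, depending only on its stationary distribution, such that whenever $\gamma_2>0$,
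\[
P_k\le C\Big(\sum_i\pi_i^2+\frac ab+\frac nk\Big).
\]
\end{theorem}
\begin{proof}
Normalize $b=1$. The exterior Schwarz-Christoffel map $\Phi$ from $\{|\zeta|>1\}$ onto $\mathbb C\setminus Q$ fixes $\infty$ and extends to a homeomorphism of the boundaries. Its derivative is a constant multiple of $(1-\zeta^{-4})^{1/2}$ \cite{driscoll}. Let $\omega$ be the image under $\Phi$ of the uniform distribution on the unit circle. This is the equilibrium measure of $Q$.

Since $\Phi'$ is bounded, arc length on $\partial Q$ is at most $\Lambda\omega$ for an absolute constant $\Lambda$. For $x$ in the interior of $Q$, the function $(x-\Phi(\zeta))^{-2}$ is holomorphic in $|\zeta|>1$, continuous up to the circle, and zero at infinity. Its mean on the circle is therefore zero:
\begin{equation}\label{eq}
\int_{\partial Q}(x-w)^{-2}\dd\omega(w)=0 .
\end{equation}

Divide $\partial Q$ into consecutive arcs $I_i$ with $\omega(I_i)=\pi_i$, and place agent $i$ at the barycenter
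\[
z_i=\frac1{\pi_i}\int_{I_i}w\dd\omega(w)\in Q .
\]
Every point of $I_i$ is within $\Lambda\pi_i$ of $z_i$. Discard the discs of radius $2\Lambda\pi_i$ about the $z_i$, whose total area is at most $C\sum_i\pi_i^2$. Let $x$ be a remaining interior point.

On each $I_i$, expand $(x-w)^{-2}$ about $w=z_i$. The linear term integrates to zero, so \eqref{eq} gives
\[
|H(x)|\le C\sum_i\pi_i^3/d_i(x)^4 .
\]
For $w\in I_i$, we have $d_i(x)/2\le|x-w|\le3d_i(x)/2$. Hence, for every $i$,
\[
B(x)\ge\frac1{4\Lambda}\int_{\partial Q}\frac{\dd s(w)}{|x-w|^2}\ge\frac{c}{\dist(x,\partial Q)}\ge\frac{c}{d_i(x)} .
\]
Thus $|H|/B\le C\sum_i\pi_i^3/d_i^3$. The integral of the $i$-th term over $\{d_i\ge2\Lambda\pi_i\}$ is at most $C\pi_i^2$. Finally, $B\ge1/2$ on $Q$, so $J^+\le C(\sum_i\pi_i^2+a)$. Apply Lemma~\ref{local}.
\end{proof}

For a doubly stochastic network, $\sum_i\pi_i^2=1/n$. Choosing $\gamma_1$ so that $a/b\le1/n$ shows that, for $k\ge Cn^2$,
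\[
c/n\le\inf P_k\le C/n,
\]
where the infimum is over all designs satisfying Assumptions 1 and 2. The choice $\gamma_1=0$ is included, so azimuth alone attains the optimal order. With distance alone, Theorem~\ref{lower} gives $P_k\ge c$ on the same grids, however many agents there are.

These results also have a meaning that is independent of the learning strategy. The proof of $J\ge c/N$ uses only that the $a_i,b_i$ are nonnegative and not all zero. If they are the inverse variances of independent Gaussian range and bearing measurements, then $G$ is the Fisher information matrix. Its eigenvalues satisfy $\lambda_+-\lambda_-\ge|S|$. Any $n$ such sensors in $Q$ therefore satisfy
\[
\int_Q\frac{\lambda_+(x)-\lambda_-(x)}{\lambda_+(x)+\lambda_-(x)}\dd x\ge\frac cn .
\]
The proof of Theorem~\ref{upper} shows that identical bearing sensors attain this order. This determines how closely the single-target optimality condition $\lambda_+=\lambda_-$ of \cite{bishop,zhao} can be met, in the mean, over the square.

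We next turn to randomly placed agents. The following lemma says that the contribution of one agent cannot be cancelled throughout an annulus around it.

\begin{lemma}\label{annulus}
Let $\rho>0$ and $0<\eta\le1$. If the annulus $\mathcal A=\{x:\rho\le d_i(x)\le(1+\eta)\rho\}$ contains no agent, then $\int_{\mathcal A}|S|\dd x\ge c\eta^4b_i$.
\end{lemma}
\begin{proof}
Translate so that $z_i=0$. We have
\[
S(x)=-\im\sum_j\Big(a_j\frac{\bar x-\bar z_j}{x-z_j}-\frac{b_j}{(x-z_j)^2}\Big).
\]
Put $x=se^{\ii\varphi}\in\mathcal A$ and expand each summand in a geometric series. If $|z_j|<\rho$, the coefficient of $e^{2\ii\varphi}$ is zero, and that of $e^{-2\ii\varphi}$ is
\[
a_j-(b_j+a_j|z_j|^2)s^{-2}.
\]
If $|z_j|>(1+\eta)\rho$, the coefficient of $e^{-2\ii\varphi}$ is zero, and that of $e^{2\ii\varphi}$ is
\[
z_j^{-4}\big((a_j|z_j|^2-3b_j)s^2-a_js^4\big).
\]
It follows that
\[
\frac1\pi\int_0^{2\pi}S(se^{\ii\varphi})\sin2\varphi\dd\varphi=\frac{q(s^2)}{s^2},
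\]
where $q$ is a polynomial of degree at most three with
\[
-q(0)=\sum_{|z_j|<\rho}(b_j+a_j|z_j|^2)\ge b_i .
\]
Let $\tilde q(y)=q(\rho^2(1+\eta y))$. Polar coordinates give $\int_{\mathcal A}|S|\ge c\eta\int_0^1|\tilde q|$. Equivalence of norms on cubic polynomials gives $b_i\le|\tilde q(-1/\eta)|\le C\eta^{-3}\int_0^1|\tilde q|$.
\end{proof}

\begin{assumption}[Random positions]
The $z_i$ are independent and uniform in $Q$, and $n$ exceeds a sufficiently large absolute constant.
\end{assumption}

Write $L=\log n$, and let $\mathbb E$ denote expectation over the positions. We first allow only the view weights to be tuned.

\begin{theorem}\label{balanced}
Under Assumptions 1, 3 and 4, let $A$ be doubly stochastic. Then
\[
\mathbb E\Big[\inf_{\gamma_1,\gamma_2}P_k\Big]\ge c\,\frac{\log L}{L}-\frac{Cn}k .
\]
For deterministic variances and view weights with $\gamma_2>0$,
\[
\mathbb E[P_k]\le C\,\frac{\log L+a/b}{L}+\frac{Cn}k .
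\]
\end{theorem}
\begin{proof}
By Lemma~\ref{local}, it suffices to bound $J$ and $J^+$.

\textit{Lower bound.} Suppose first that $a\ge bL$, and normalize $a+b=1$. Then $b\le1/L\le c_0$. Remove discs of area $c_0/(4n)$ about the agents. The integral of $B$ over the rest of $Q$ is at most $CbL\le C$. By Markov's inequality, $T\le C$ outside a total area $c_0/2$. Lemma~\ref{corner} gives $J\ge c$.

Suppose now that $a<bL$, and normalize $b=1$, so that $b_i=1/n$. Let $r=1/(10\sqrt n)$. Call agent $i$ isolated if $\dist(z_i,\partial Q)\ge r$, no other agent is within $2r$ of it, and
\[
\frac1n\sum_{j:\,|z_i-z_j|>2r}|z_i-z_j|^{-2}\le KL .
\]
These conditions fail with probabilities at most $4r$, $4\pi/100$ and $C/K$, the last by Markov's inequality. Fix an absolute $K$ so large that the number $n'$ of isolated agents has mean at least $n/2$.

The discs of radius $r$ about isolated agents are disjoint and lie in $Q$. If $i$ is isolated, then
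\[
T\le(101+4K)L\quad\text{on }\{r/\sqrt L\le d_i\le r\}.
\]
This region contains $\lfloor\frac12\log_2L\rfloor$ nonoverlapping annuli with $\eta=1$. By Lemma~\ref{annulus}, each contributes at least $c/(nL)$ to $J$. In both cases, therefore, $J\ge c(n'/n)\log L/L$. Since $n'$ does not depend on the view weights, the lower bound follows.

\textit{Upper bound.} Normalize $b=1$ and fix $x\in Q$. Let $B'$ be the part of $B(x)$ coming from agents with $d_i(x)\ge n^{-1/2}$. The square contains a quarter disc of radius $1/2$ centered at $x$, so $\mathbb E B'\ge\frac\pi2\log(\sqrt n/2)\ge L/2$. Moreover,
\[
\operatorname{Var}B'\le\frac1n\int_{n^{-1/2}}^\infty2\pi s^{-3}\dd s=\pi .
\]
Hence $B(x)<L/4$ with probability at most $16\pi/L^2$. Otherwise, the integrand of $J^+$ is at most $4(a+\min\{|H|,L\})/L$. For every configuration, Lemma~\ref{weak}a) gives $\int_Q\min\{|H|,L\}\le1+C\log L$. Thus $\mathbb EJ^+\le C(a+\log L)/L$.
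\end{proof}

For $k\ge Cn^2$, any fixed ratio $a/b$ is therefore optimal in order for this deployment, including the ratio used in \cite{sui}. A much larger improvement is possible if the network may depend on the positions.

\begin{theorem}\label{designed}
Under Assumption 4, with probability at least $1-1/n$, for all $k\ge2$,
\[
\frac{c}{\sqrt n\,L^{9/2}}-\frac{Cn}k\le\inf P_k\le\frac{CL^{3/2}}{\sqrt n}+\frac{Cn}k .
\]
The infimum is over all view weights, variances and networks satisfying Assumption 1.
\end{theorem}
\begin{proof}
Divide $Q$ into $\lceil\sqrt n\rceil^2$ equal squares. The probability that one contains more than $L$ agents is at most $2n/\lceil L\rceil!$. Divide $Q$ also into $\lfloor\sqrt{n/(3L)}\rfloor^2$ equal squares. The probability that one of these is empty is at most $n^{-2}$. For large $n$, the two probabilities sum to at most $1/n$. Assume that neither event occurs.

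\textit{Lower bound.} Normalize $a+b=1$ and put $r=n^{-1/2}$. A disc of radius $s\ge r$ contains at most $CLns^2$ agents. Summing over dyadic distances gives, for every $j$,
\begin{equation}\label{energy}
\textstyle\sum_i(r+|z_i-z_j|)^{-2}\le CnL^2 .
\end{equation}
At most $CL\sqrt n$ agents lie within $2r$ of $\partial Q$. Call the others interior.

For an interior agent $i$, the numbers $|z_j-z_i|$ cut $[r,2r]$ into at most $CL$ intervals. Use the middle third of the longest as the radii of an annulus $\mathcal A_i\subset Q$ about $z_i$. It has $c/L\le\eta\le1$ and is at distance at least $cr/L$ from every agent. If $|z_i-z_j|\ge4r$, then also $d_j\ge|z_i-z_j|/2$ on $\mathcal A_i$. Thus, for all $j$,
\[
d_j\ge c\,(r+|z_i-z_j|)/L\quad\text{on }\mathcal A_i .
\]
Put $T_i=\max_{\mathcal A_i}T$ and $J_i=\int_{\mathcal A_i}|S|/T$. By \eqref{energy}, $\sum_iT_i\le CnL^4$. Each point lies in at most $CL$ of the annuli, so $\sum_iJ_i\le CLJ$. Lemma~\ref{annulus} gives $b_i\le CL^4T_iJ_i$. Applying Cauchy-Schwarz separately to the interior agents and to the others, we obtain
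\[
N\le1+\beta^2\le C\big(nL^9J+L\sqrt n\big).
\]
Theorem~\ref{lower} gives $JN\ge c$. Hence $J\ge cn^{-1/2}L^{-9/2}$.

\textit{Upper bound.} Assign each $w\in\partial Q$ to its nearest agent, breaking ties by index, and let $z(w)$ be that agent's position. Then $|z(w)-w|\le\rho:=C\sqrt{L/n}$. For the moment, take $a=0$ and let $b_i$ be the $\omega$-measure of the set assigned to agent $i$. If $D=\dist(x,\partial Q)\ge2\rho$, then
\[
\big|(x-z(w))^{-2}-(x-w)^{-2}\big|\le\frac{C\rho}{D}\,|x-z(w)|^{-2}.
\]
Integrating and using \eqref{eq} gives $|H|\le C(\rho/D)B$. Therefore
\[
J^+\le C\rho\log(1/\rho)\le Cn^{-1/2}L^{3/2}.
\]
By dominated convergence, this bound persists when $(b_i)$ is replaced by a sufficiently close positive probability vector and $a$ by a sufficiently small positive number. To realize these weights, take every row of $A$ equal to that vector, use common variances, and choose $\gamma_1$ small. Lemma~\ref{local} converts both estimates into the stated bounds.
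\end{proof}

\section{Analytical examples}

\subsection{Learning on a coarse grid}

The quantitative bounds require a fine grid. The first example shows that the multiview algorithm is not exact on coarse grids either, in particular with $36$ states, the number used in \cite{sui}.

\begin{example}
Let $k\ge3$ and $\gamma_1>0$, and let Assumption 1 hold. Then $P_k>0$ for every finite set of agents in the plane.

Suppose instead that $P_k=0$. Take $\xi\in\{h,2h\}$ and adjacent states $\theta,\theta'$ that are mirror images in the line $x_1=\xi$. By Lemma~\ref{limit} and continuity, $F(x,\theta)=F(x,\theta')$ on an interval of the common edge of their cells that avoids all cuts. Write $x=(\xi,s)$ and differentiate in $s$. The azimuth terms have rational derivatives, so
\[
\sum_i\frac{a_i\,(d_i(\theta)-d_i(\theta'))\,(s-z_{i,2})}{\sqrt{(s-z_{i,2})^2+(\xi-z_{i,1})^2}}
\]
is a rational function of $s$ on this interval. The coefficient $a_i(d_i(\theta)-d_i(\theta'))$ vanishes exactly when $z_i$ is on the line.

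Let $z_j$ be off the line, and continue analytically once around the branch point $z_{j,2}+\ii|\xi-z_{j,1}|$. This changes the sign of precisely the terms belonging to agents at $z_j$ or at its mirror image. Their coefficients must therefore sum to zero. Those of the agents at $z_j$ have the same strict sign, so the mirror image is occupied too.

The set of positions is thus invariant under reflections in two distinct parallel lines, and hence under a nonzero translation. This is impossible for a finite nonempty set.
\end{example}

\subsection{Learning from outside the square}

The second example shows that Theorem~\ref{lower} fails without Assumption 2.

\begin{example}
Let Assumptions 1 and 3 hold, with $A$ doubly stochastic, $\gamma_2>0$ and $n\ge2$. Place the agents at $z_j=o+e^{2\pi\ii j/n}$, where $o$ is the center of $Q$. Normalize $b=1$ and write $y=x-o$. Differentiating the identity
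\[
\frac1n\sum_j\frac1{x-z_j}=\frac{y^{n-1}}{y^n-1}
\]
gives
\[
H(x)=\frac{y^{n-2}(n-1+y^n)}{(1-y^n)^2}.
\]
On $Q$ we have $|y|\le2^{-1/2}$ and $B\ge1/3$. By Lemma~\ref{local},
\[
P_k\le C\big(n2^{-n/2}+a/b+n/k\big).
\]
With a small distance weight and a sufficiently fine grid, agents outside the square can thus achieve an exponentially small error.
\end{example}

\section{Conclusion and future work}

We determined the best order of the error of multiview social learning in distance and azimuth localization, for agents in a square, a uniform target and a grid with $k\ge Cn^2$. No choice of view weights, network, variances or positions improves on order $1/n$. Azimuth observations from a discretized equilibrium distribution attain it. Under random placement, adapting the network gives a polynomial rate, while tuning only the view weights of a doubly stochastic network with common variances gives $\log\log n/\log n$.

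The bounds on $P_k$ concern this algorithm with state-independent Gaussian variances, and they count even an adjacent state as an error. They do not apply to estimators that recover the continuous position first and round it afterwards. The constants are not explicit, and a logarithmic gap remains in Theorem~\ref{designed}. Future work could close this gap, determine the optimal order when $k$ is much smaller than $n^2$, and treat other regions and higher dimensions.

\begin{thebibliography}{99}

\bibitem{jadbabaie} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \textit{Games Econ. Behav.}, vol. 76, 2012.

\bibitem{lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \textit{IEEE Trans. Autom. Control}, vol. 62, 2017.

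\bibitem{mitra} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience,'' \textit{IEEE Trans. Autom. Control}, vol. 66, 2021.

\bibitem{scala} F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.

\bibitem{sui} D. Sui, W. Cao, S. Vlaski, C. Guan, and S. Leng, ``Non-Bayesian social learning with multiview observations,'' arXiv:2407.20770, 2024.

\bibitem{bishop} A. N. Bishop, B. Fidan, B. D. O. Anderson, K. Do\u{g}an\c{c}ay, and P. N. Pathirana, ``Optimality analysis of sensor-target localization geometries,'' \textit{Automatica}, vol. 46, pp. 479--492, 2010.

\bibitem{zhao} S. Zhao, B. M. Chen, and T. H. Lee, ``Optimal sensor placement for target localization and tracking in 2D and 3D,'' arXiv:1210.7397, 2012.

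\bibitem{isaacs} J. T. Isaacs, D. J. Klein, and J. P. Hespanha, ``Optimal sensor placement for time difference of arrival localization,'' in \textit{Proc. IEEE Conf. Decision and Control}, 2009.

\bibitem{newman} D. J. Newman, ``A lower bound for an area integral,'' \textit{Amer. Math. Monthly}, vol. 79, 1972.

\bibitem{doubtsov} E. Doubtsov, A. Tselishchev, and I. Vasilyev, ``Weighted Chui's conjecture,'' arXiv:2603.05233, 2026.

\bibitem{bezrukov} E. Bezrukov, ``Proof of the generalized Chui conjecture,'' arXiv:2609.03134, 2026.

\bibitem{korevaar} J. Korevaar, ``Asymptotically neutral distributions of electrons and polynomial approximation,'' \textit{Ann. of Math.}, vol. 80, 1964.

\bibitem{li} J. Li, N. Chaddha, and R. M. Gray, ``Asymptotic performance of vector quantizers with a perceptual distortion measure,'' \textit{IEEE Trans. Inf. Theory}, vol. 45, 1999.

\bibitem{stein} E. M. Stein, \textit{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.

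\bibitem{driscoll} T. A. Driscoll and L. N. Trefethen, \textit{Schwarz-Christoffel Mapping}. Cambridge Univ. Press, 2002.

\end{thebibliography}

\end{document}
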